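\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{corollary}[theorem]{\sc Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Permuting modes and tracking unitary evolutions in arbitrary time with one weak, fast-moving Dirac potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $i\dd_t\psi=-\dd^2_{xx}\psi+\eta(t)\delta_{x=a(t)}\psi$ on $(0,1)$ with Dirichlet conditions. The time $T>0$ and the intensity $\eta\in C^2([0,T])$, positive on $(0,T)$, are prescribed and may be arbitrarily small. The only control is the position $a$, whose speed is not constrained. We prove that a smooth trajectory $a$ makes any finite family of states follow any strongly continuous path of unitary operators issued from the identity, uniformly on $[0,T]$ and up to an arbitrarily small error in $L^2$. If $a$ is only required to be smooth on $[0,T)$, then every unitary operator is obtained exactly, as the strong limit of the propagator when $t\to T$. This includes every permutation of the infinitely many eigenmodes. The proof distributes the position of the potential according to a Riesz product.
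\end{abstract}

\section{Introduction}

This paper concerns a quantum particle in the interval $(0,1)$ which interacts with one moving point,
\begin{equation}\label{eq}
\left\{
\begin{array}{ll}
i\dd_t\psi=-\dd^2_{xx}\psi+\eta(t)\delta_{x=a(t)}\psi, & x\in(0,1),\ t\in(0,T),\\
\psi(t,0)=\psi(t,1)=0,\\
\psi(0)=\psi^0\in L^2((0,1),\C).
\end{array}
\right.
\end{equation}
We denote by $w_k(x)=\sqrt2\sin(k\pi x)$ and $\nu_k=k^2\pi^2$, $k\in\N^*$, the eigenmodes and the eigenvalues of the free problem.

\medskip

Castro and Duca \cite[Theorem 3.1]{CD} proved that moving Dirac potentials can permute the first $M$ eigenmodes. Their process uses $M-1$ potentials, a large intensity and a long time. The permutation is obtained up to a small error and up to uncontrolled phases.

We show that one potential is enough, that its intensity need not be large or adjustable, and that the time can be arbitrary. Our only assumption is
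\begin{equation}\label{H}
T>0,\qquad \eta\in C^2([0,T],[0,\infty)),\qquad \eta>0\ \text{ on }(0,T).\tag{H}
\end{equation}
For instance, $\eta$ may be a tiny constant, or a tiny smooth bump which vanishes at $0$ and $T$. Under \eqref{H}, we obtain two results.
\begin{itemize}
\item With $a\in C^\infty([0,T],(0,1))$, finitely many solutions of \eqref{eq} can follow any prescribed continuous unitary evolution on the whole of $[0,T]$, phases included, up to an arbitrarily small error in $L^2$ (Theorem \ref{th_track}). The permutations of \cite{CD} are a particular case (Corollary \ref{coro}).
\item With $a\in C^\infty([0,T),(0,1))$, the propagator can be made to converge strongly to any given unitary operator as $t\to T$ (Theorem \ref{th_exact}). In this sense, all the eigenmodes can be permuted at once and without error.
\end{itemize}
What we give up is the slow motion of the quasi-adiabatic processes: our trajectories are very fast. Some such price is unavoidable in short time, and so is a loss of regularity in the second result (Section \ref{comments}).

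\medskip

Let us describe the mechanism for the exchange of $w_1$ and $w_2$. Take $g$ proportional to $w_1-w_2$. The rank-one Hamiltonian $\lambda\la g,\cdot\ra g$ performs the exchange in time $\pi/(\lambda\|g\|^2)$, so we would like to imitate it for a large $\lambda$. A point which moves quickly, and whose position is distributed according to a probability density $\rho(t,\cdot)$, acts like the potential $\eta\rho$. This potential is non-negative and its mass is only $\eta$. We choose
$$
\rho(t,x)=\prod_{j=1}^K\Big(1+2\,{\rm Re}\big(\overline{g(x)}z_j(t)\big)\,w_{n_j}(x)\Big),
$$
where the $n_j$ are large and $z_j$ is a phase rotating at a frequency close to $\nu_{n_j}$. The mass of this Riesz product is $1$ for every $K$. However, each factor couples $g$ to one high mode $w_{n_j}$ with a strength $\eta$. Hence $g$ is coupled to a normalized superposition of these $K$ modes with the strength $\eta\sqrt K$, which is as large as we wish. If the frequencies are detuned by $K\eta^2/\lambda$, the high modes stay almost empty and their only visible effect is the term $\lambda\la g,\cdot\ra g$.

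\medskip

Two difficulties have to be overcome. The first one is to justify the replacement of the Dirac potential by $\eta\rho$. The value $\psi(t,a(t))$ is not controlled by the $L^2$ norm, and we have no energy bound which is uniform with respect to the trajectory. We avoid such a bound by selecting the positions one after the other, with an argument which only uses the regularity of the target solution. The second difficulty is that $\rho$ contains exponentially many harmonics, which could excite other modes. We exclude this by an algebraic choice of the integers $n_j$.

\medskip

{\noindent\bf\underline{Some bibliography}}
\smallskip

The permutation of modes by a moving wall was proposed by Turaev \cite{Tur}. It was proved for smooth walls by Duca, Joly and Turaev \cite{DJT}, who also obtained approximate controllability in large time, and for Dirac potentials in \cite{CD}. Control by the intensity of a Dirac potential at a fixed point was studied by Mantile \cite{Man} and by Balmaseda, Lonigro and P\'erez-Pardo \cite{BLP}. The latter work gives general criteria for form perturbations and deduces approximate controllability of the even states, in large time, for a potential at the centre of the box. Lonigro \cite{Lon} characterized approximate controllability by fixed rank-one controls. He also showed that it never holds in arbitrarily small time, including for fixed singular perturbations of finite rank. The motion of the point is therefore essential to our results.

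For bilinear equations, Morancey and Nersesyan \cite{MN} proved exact controllability of finitely many regular states on an interval, in large time. Small-time approximate controllability was obtained between eigenmodes of the torus by Duca and Nersesyan \cite{DN}, and globally on tori and Euclidean spaces by Beauchard and Pozzoli \cite{BP}. Small-time exact results on the circle were recently proved by Buffe, Duca and Robert \cite{BDR} and by Nersesyan \cite{Ner}. These small-time results steer one state by means of several controls whose amplitudes are not bounded in advance. Tracking of unitary paths goes back to \cite{Cha,BCCS,BCS}, where it holds up to a reparametrization of time, and either in modulus or with several controls. To our knowledge, neither small-time controllability of \eqref{eq}, nor tracking at the prescribed speed with a potential of prescribed mass, was known.

Several ideas of the proof come from elsewhere. Riesz products are classical \cite[Chapter V]{Zyg}. The factor $\sqrt K$ is the collective enhancement familiar in quantum optics \cite{Dic}, and the removal of a strongly detuned level is known there as adiabatic elimination \cite{BPM}. Our averaging step is a deterministic counterpart, for singular potentials, of the random product formulas of \cite{Cam,CHKT}. The successive choice of the positions is in the spirit of the extremal shift rule \cite{KS}. The change of variables which fixes the moving point is taken from \cite{CD,DJ}.

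\medskip

{\noindent\bf\underline{Scheme of the work}}
\smallskip

Section \ref{sec_well} recalls the well-posedness of \eqref{eq} and provides two uniform estimates. Section \ref{sec_perm} contains the tracking theorem and its application to permutations. The exact result is proved in Section \ref{sec_exact}. Section \ref{comments} discusses the limits of these statements.

\section{Well-posedness and uniform estimates}\label{sec_well}

The norm and the scalar product of $L^2=L^2((0,1),\C)$ are written $\|\cdot\|$ and $\la\cdot,\cdot\ra$, the latter being antilinear in its first argument. We set $\|f\|_{H^1_0}=\|\dd_xf\|$ and we recall that
\begin{equation}\label{sob}
\|f\|_{L^\infty}\le\|f\|_{H^1_0},\qquad \|f\|_{L^\infty}^2\le2\|f\|\,\|f\|_{H^1_0},\qquad \|f\|^2\le\|f\|_{H^1_0}\|f\|_{H^{-1}}.
\end{equation}
Let $A=-\dd^2_{xx}$ be the Dirichlet Laplacian, let $X_L={\rm span}\{w_1,\dots,w_L\}$, and let $P^L$ be the orthogonal projection onto $X_L$.

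\begin{theorem}[{\cite[Theorem 2.1]{CD}}]\label{th_well}
Let $a\in C^3([0,T],(0,1))$ and $\eta\in C^2([0,T],[0,\infty))$. Then \eqref{eq} defines a unitary flow in $L^2$, and the solutions with data in $H^1_0$ belong to $C^0([0,T],H^1_0)\cap C^1([0,T],H^{-1})$.
\end{theorem}

The statement applies on any subinterval, and also backwards in time by complex conjugation. We write $\Gamma_a(t,s)$ for the propagator from time $s$ to time $t$, and $\Gamma_y(t,s)$ when $a$ is constantly equal to $y\in(0,1)$.

Our energy estimates are justified as follows. Consider a Schr\"odinger equation given by bounded Hermitian forms $Q_t$ on $H^1_0$, of class $C^1$ in $t$. Any solution in $L^\infty(H^1_0)\cap W^{1,\infty}(H^{-1})$ has a constant $L^2$ norm, so solutions are unique in this class. The Galerkin approximations $u(t)\in X_L$ have a constant $L^2$ norm and satisfy
\begin{equation}\label{energy}
\frac{d}{dt}\,Q_t(u(t))=(\dd_tQ_t)(u(t)).
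\end{equation}
An $H^1_0$ bound deduced from \eqref{energy}, and uniform in $L$, passes to the weak limit. By uniqueness, it holds for the solution.

The first estimate deals with a potential at rest, uniformly in its position.

\begin{lemma}\label{le_rest}
Assume \eqref{H}. There is $C>0$, depending only on $T$ and $\eta$, such that
$$
\|\Gamma_y(s,t)f-f\|_{L^\infty}\le C|s-t|^{1/4}\|f\|_{H^1_0}
$$
for all $f\in H^1_0$, $y\in(0,1)$ and $s,t\in[0,T]$. Moreover, for fixed $f$ and $t$, the map $(s,y)\mapsto\Gamma_y(s,t)f$ is continuous with values in $C^0([0,1])$.
\end{lemma}

\begin{proof}
Here $Q_s(u)=\|\dd_xu\|^2+\eta(s)|u(y)|^2$ and $|\dd_sQ_s|\le\|\eta'\|_{L^\infty}Q_s$. By \eqref{energy} and Gronwall's lemma, $\psi_y(s)=\Gamma_y(s,t)f$ satisfies $\|\psi_y(s)\|_{H^1_0}\le C\|f\|_{H^1_0}$. The equation then gives $\|\psi_y(s)-\psi_y(s')\|_{H^{-1}}\le C|s-s'|\,\|f\|_{H^1_0}$. By \eqref{sob},
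$$
\|\psi_y(s)-\psi_y(s')\|_{L^\infty}\le C|s-s'|^{1/4}\|f\|_{H^1_0},
$$
which contains the stated bound. For two positions $y$ and $y'$, the function $\overline{\psi_y}\psi_{y'}$ is bounded in $H^1_0$, so that
$$
\Big|\frac{d}{ds}\|\psi_y-\psi_{y'}\|^2\Big|\le2\eta\,\big|(\overline{\psi_y}\psi_{y'})(y)-(\overline{\psi_y}\psi_{y'})(y')\big|\le C|y-y'|^{1/2}\|f\|^2_{H^1_0}.
$$
Together with \eqref{sob}, this gives continuity in $y$, uniformly in $s$.
\end{proof}

The second estimate says that one sudden displacement of the potential does not affect the state.

\begin{lemma}\label{le_fast}
Assume \eqref{H}. Let $b\in C^\infty([0,1],(0,1))$ and let $\mathcal K\subset L^2$ be compact. On an interval $[t_0,t_0+\tau]\subset[0,T]$, set $a(t)=b((t-t_0)/\tau)$. Then $\|\Gamma_a(t,t_0)f-f\|\to0$ as $\tau\to0$, uniformly in $t_0$, in $t\in[t_0,t_0+\tau]$ and in $f\in\mathcal K$.
\end{lemma}

\begin{proof}
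By unitarity and density, it is enough to treat one $f\in D(A)$. Let $\tau\le1$, $s=(t-t_0)/\tau$ and $\psi(t)=\Gamma_a(t,t_0)f$. The constants below do not depend on $\tau$ or $t_0$.

\smallskip\noindent
{\bf 1) Fixing the point.} The maps
$$
h_s(y)=\frac{b(s)y}{b(s)y+(1-b(s))(1-y)}
$$
form a smooth family of increasing diffeomorphisms of $[0,1]$, with $h_s(1/2)=b(s)$. The operators $R_s\psi=(\dd_yh_s)^{1/2}\,\psi\circ h_s$ are unitary in $L^2$. They and their inverses are uniformly bounded in $H^1_0$. A direct computation gives
$$
(\dd_sR_s)R_s^{-1}=v_s\dd_y+\tfrac12(\dd_yv_s),\qquad v_s=\dd_sh_s/\dd_yh_s.
$$
Thus $u(t)=R_s\psi(t)$ solves the Schr\"odinger equation given by the forms
$$
Q_t(u)=\int_0^1\Big|\dd_y\Big(\frac{u}{\sqrt{\dd_yh_s}}\Big)\Big|^2\frac{dy}{\dd_yh_s}+\eta(t)\frac{|u(1/2)|^2}{\dd_yh_s(1/2)}-\frac1\tau\int_0^1v_s\,{\rm Im}(\overline u\,\dd_yu)\,dy.
$$

\smallskip\noindent
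{\bf 2) Energy bound.} For $C_0$ large enough, $E_t(u)=Q_t(u)+C_0\tau^{-2}\|u\|^2$ is uniformly equivalent to $\|u\|^2_{H^1_0}+\tau^{-2}\|u\|^2$. Moreover,
$$
|(\dd_tQ_t)(u)|\le C\tau^{-1}\|u\|_{H^1_0}^2+C\tau^{-2}\|u\|\,\|u\|_{H^1_0}\le C\tau^{-1}E_t(u).
$$
Gronwall's lemma on an interval of length $\tau$ yields $\|\psi(t)\|_{H^1_0}\le C\tau^{-1}$. Hence $\|\psi(t)\|_{L^\infty}\le C\tau^{-1/2}$ by \eqref{sob}.

\smallskip\noindent
{\bf 3) Conclusion.} The equation gives
$$
\Big|\frac{d}{dt}\la f,\psi(t)\ra\Big|\le\|Af\|\,\|f\|+\eta(t)\|f\|_{L^\infty}\|\psi(t)\|_{L^\infty}\le C\tau^{-1/2}.
$$
Therefore $\|\psi(t)-f\|^2=2\,{\rm Re}\la f,f-\psi(t)\ra\le C\tau^{1/2}$.
\end{proof}

\section{Permutation of the eigenmodes and tracking}\label{sec_perm}

A \emph{unitary path} on $I=[s_0,s_1]$ is a strongly continuous family $(U(t))_{t\in I}$ of unitary operators on $L^2$ such that $U(s_0)={\rm Id}$. This section is devoted to the following theorem.

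\begin{theorem}\label{th_track}
Let $T$ and $\eta$ satisfy \eqref{H}. Let $U$ be a unitary path on $[0,T]$, let $F\subset L^2$ be a finite set and let $\varepsilon>0$. Then there exists $a\in C^\infty([0,T],(0,1))$ such that
$$
\|\Gamma_a(t,0)f-U(t)f\|\le\varepsilon,\qquad\forall t\in[0,T],\quad\forall f\in F.
$$
\end{theorem}

\begin{corollary}\label{coro}
Let $T$ and $\eta$ satisfy \eqref{H}. Let $\sigma$ be a permutation of $\{1,\dots,M\}$, let $\vartheta_1,\dots,\vartheta_M\in\R$ and let $\varepsilon>0$. Then there exists $a\in C^\infty([0,T],(0,1))$ such that
$$
\big\|\Gamma_a(T,0)\sin(k\pi x)-e^{i\vartheta_k}\sin(\sigma(k)\pi x)\big\|\le\varepsilon,\qquad k=1,\dots,M.
$$
\end{corollary}

\begin{proof}
The unitary map $w_k\mapsto e^{i\vartheta_k}w_{\sigma(k)}$ of $X_M$ equals $e^{iS}$ for a Hermitian $S$. Extend $S$ by zero on $X_M^\perp$ and apply Theorem \ref{th_track} to $U(t)=e^{itS/T}$.
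\end{proof}

For a smooth $\eta$ with $\eta(0)=\eta(T)=0$, this is the conclusion of \cite[Theorem 3.1]{CD} with a single potential, and with the time, the intensity and the phases all prescribed. The proof of Theorem \ref{th_track} has three stages:
\begin{enumerate}
\item the moving point imitates any regular non-negative potential of mass $\eta(t)$;
\item these potentials imitate rank-one Hamiltonians of any size and sign;
\item rank-one Hamiltonians generate all unitary paths.
\end{enumerate}
We assume \eqref{H} in the rest of the section.

\subsection{Attainable paths}

A unitary path $U$ on $I=[s_0,s_1]\subset[0,T]$ is called \emph{attainable} if, for every finite $F\subset L^2$ and every $\varepsilon>0$, there is $a\in C^\infty(I,(0,1))$, equal to $1/2$ near $s_0$ and near $s_1$, such that
$$
\|\Gamma_a(t,s_0)f-U(t)f\|\le\varepsilon,\qquad\forall t\in I,\quad\forall f\in F.
$$
By unitarity, it suffices to consider sets $F$ contained in a given dense subspace. By linearity, it also suffices to consider orthonormal sets $F$. The next two properties follow from the triangle inequality.
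\begin{itemize}
\item[(P1)] Let $U$ be a unitary path on $I$. Suppose that, for every such $F$ and every $\varepsilon>0$, there is an attainable path $V$ with $\|V(t)f-U(t)f\|\le\varepsilon$ on $I\times F$. Then $U$ is attainable.
\item[(P2)] If $U_1$ on $[s_0,s_1]$ and $U_2$ on $[s_1,s_2]$ are attainable, so is their concatenation, equal to $U_1(t)$ for $t\le s_1$ and to $U_2(t)U_1(s_1)$ for $t\ge s_1$.
\end{itemize}
In (P2), the two trajectories join smoothly because both equal $1/2$ near $s_1$.

\begin{lemma}\label{le_const}
For every $y\in(0,1)$, the path $\Gamma_y(\cdot,s_0)$ is attainable on $I$.
\end{lemma}

\begin{proof}
Choose $b\in C^\infty([0,1],(0,1))$ equal to $1/2$ near $0$ and to $y$ near $1$. Set $a(t)=b((t-s_0)/\tau)$ on $[s_0,s_0+\tau]$, $a(t)=b((s_1-t)/\tau)$ on $[s_1-\tau,s_1]$, and $a(t)=y$ in between. Let $f\in L^2$ and consider $\|\Gamma_a(t,s_0)f-\Gamma_y(t,s_0)f\|$ as $\tau\to0$. On the first interval, it tends to zero uniformly by Lemma \ref{le_fast}. On the middle interval, it is constant. On the last one, we apply Lemma \ref{le_fast} again with $\mathcal K=\{\Gamma_y(t,s_0)f:t\in I\}$.
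\end{proof}

\subsection{The averaged regime}

A \emph{density} on $I$ is a function $\rho\in C^1(I\times[0,1])$ such that $\rho\ge0$ and $\int_0^1\rho(t,x)\,dx=1$ for all $t\in I$. We denote by $U_\rho$ the unitary path on $I$ generated by $A+\eta(t)\rho(t,\cdot)$.

\begin{proposition}\label{pr_aver}
For every density $\rho$ on $I$, the path $U_\rho$ is attainable.
\end{proposition}

\begin{proof}
Let $f_1,\dots,f_M\in H^1_0$ and $\phi_k(t)=U_\rho(t)f_k$. The multiplication by $\eta(t)\rho(t,\cdot)$ is a continuous family of bounded operators on $H^1_0$. Hence $\phi_k\in C^0(I,H^1_0)\cap C^1(I,H^{-1})$ and, by \eqref{sob},
\begin{equation}\label{holder}
\|\phi_k(s)-\phi_k(t)\|_{L^\infty}\le C|s-t|^{1/4}.
\end{equation}
In this proof, the constants depend only on $T$, $\eta$, $\rho$ and the $f_k$.

\smallskip\noindent
{\bf 1) Averaging one backward step.} Let $t$ and $t'=t+\tau$ belong to $I$, with $0<\tau\le1$. We claim that
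\begin{equation}\label{onestep}
\Big\|\int_0^1\rho(t,y)\,\Gamma_y(t,t')\phi_k(t')\,dy-\phi_k(t)\Big\|\le C\tau^{5/4}.
\end{equation}
Let $q(s,y)$ be the value at the point $y$ of the function $\Gamma_y(s,t')\phi_k(t')$. By Lemma \ref{le_rest} and \eqref{holder}, $q$ is continuous and
$$
|q(s,y)-\phi_k(s,y)|\le C\tau^{1/4},\qquad s\in[t,t'],\quad y\in(0,1).
$$
Duhamel's formula in $H^{-1}$ gives
\begin{align*}
\Gamma_y(t,t')\phi_k(t')&=e^{i\tau A}\phi_k(t')+i\int_t^{t'}\eta(s)\,e^{i(s-t)A}\big[q(s,y)\delta_{x=y}\big]\,ds,\\
\phi_k(t)&=e^{i\tau A}\phi_k(t')+i\int_t^{t'}\eta(s)\,e^{i(s-t)A}\big[\rho(s,\cdot)\phi_k(s)\big]\,ds.
\end{align*}
We integrate the first identity against $\rho(t,y)\,dy$. The point is that
$$
\int_0^1\rho(t,y)q(s,y)\delta_{x=y}\,dy=\rho(t,\cdot)q(s,\cdot)
$$
is a bounded function. Its distance in $L^2$ to $\rho(s,\cdot)\phi_k(s)$ is at most $C\tau^{1/4}$. Subtracting the second identity, we obtain \eqref{onestep}.

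\smallskip\noindent
{\bf 2) Choice of one position.} Let $\psi_1,\dots,\psi_M\in L^2$ satisfy $\|\psi_k\|=\|f_k\|$. No regularity is assumed on them. By unitarity,
$$
\|\Gamma_y(t',t)\psi_k-\phi_k(t')\|^2=2\|f_k\|^2-2\,{\rm Re}\la\psi_k,\Gamma_y(t,t')\phi_k(t')\ra.
$$
We sum over $k$ and integrate against the probability measure $\rho(t,y)\,dy$. By \eqref{onestep}, the result is at most $\sum_k\|\psi_k-\phi_k(t)\|^2+C\tau^{5/4}$. Consequently, there is $y\in(0,1)$ such that
\begin{equation}\label{greedy}
\sum_{k=1}^M\|\Gamma_y(t',t)\psi_k-\phi_k(t')\|^2\le\sum_{k=1}^M\|\psi_k-\phi_k(t)\|^2+C\tau^{5/4}.
\end{equation}

\smallskip\noindent
{\bf 3) Conclusion.} Divide $I$ into intervals $[t_j,t_{j+1}]$ of equal length $\tau$. Starting from $V(s_0)={\rm Id}$, set $V(t)=\Gamma_{y_j}(t,t_j)V(t_j)$ on $[t_j,t_{j+1}]$, where $y_j$ is given by \eqref{greedy} for $\psi_k=V(t_j)f_k$. The path $V$ is attainable by Lemma \ref{le_const} and (P2). Summing \eqref{greedy} over the $|I|/\tau$ steps, we get $\|V(t_j)f_k-\phi_k(t_j)\|^2\le C\tau^{1/4}$. For $t\in[t_j,t_{j+1}]$, Lemma \ref{le_rest} and \eqref{holder} then give
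$$
\|V(t)f_k-\phi_k(t)\|\le\|V(t_j)f_k-\phi_k(t_j)\|+\|\Gamma_{y_j}(t,t_j)\phi_k(t_j)-\phi_k(t)\|\le C\tau^{1/8}.
$$
We let $\tau\to0$ and use (P1).
\end{proof}

\subsection{Amplification by Riesz products}

The next statement is the core of the paper. It requires no relation between the sizes of $\lambda$ and $\eta$.

\begin{proposition}\label{pr_riesz}
Let $I=[s_0,s_1]\subset(0,T)$, $L\in\N^*$, $g\in X_L$ and $\lambda\in\R$. The unitary path on $I$ generated by $A+\eta(t)+\lambda\la g,\cdot\ra g$ is attainable.
\end{proposition}

\begin{proof}
If $\lambda=0$, we apply Proposition \ref{pr_aver} with $\rho=1$. Let $\lambda\ne0$. Rescaling $g$ and $\lambda$, we may assume $2\sqrt2\,\|g\|_{L^\infty}\le1$. Since $L$ can be enlarged and $\bigcup_LX_L$ is dense, it is enough to consider finitely many data $f\in X_L$. For such an $f$, the solution of
\begin{equation}\label{target}
i\dd_t\phi=A\phi+\eta\phi+\lambda\la g,\phi\ra g,\qquad\phi(s_0)=f,
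\end{equation}
belongs to $C^1(I,X_L)$. For $K\in\N^*$ and for $N$ large depending on $K$, we construct a density $\rho$, independent of $f$, such that
\begin{equation}\label{goal}
\sup_{t\in I}\|U_\rho(t)f-\phi(t)\|\le\frac{C}{\sqrt K}+\frac{C_K}{N}.
\end{equation}
Here $C$ is independent of $K$ and $N$, and $C_K$ is independent of $N$. Choosing first $K$ and then $N$, the result follows from Proposition \ref{pr_aver} and (P1).

\smallskip\noindent
{\bf 1) Choice of the frequencies.} Let $\Lambda=\{-2,\dots,2\}^K$ and let $e_1,\dots,e_K$ be the canonical basis of $\R^K$. For $\alpha,\gamma\in\Lambda$, consider the polynomial
$$
P_{\alpha,\gamma}(Y)=\sum_{j=1}^K\gamma_jY_j^2-(\alpha\cdot Y)^2.
$$
It is identically zero if and only if $\alpha_j\alpha_k=0$ for $j\ne k$ and $\gamma_j=\alpha_j^2$ for all $j$. Since $|\gamma_j|\le2$, this means
\begin{equation}\label{trivial}
(\alpha,\gamma)=(0,0)\qquad\text{or}\qquad(\alpha,\gamma)=(\pm e_j,e_j)\ \text{ for some }j.
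\end{equation}
A finite product of non-zero polynomials cannot vanish on all of $(\N^*)^K$. We can thus fix $m\in(\N^*)^K$ such that
\begin{itemize}
\item $\alpha\cdot m\ne0$ for all $\alpha\in\Lambda\setminus\{0\}$,
\item $P_{\alpha,\gamma}(m)\ne0$ for all $\alpha,\gamma\in\Lambda$ which do not satisfy \eqref{trivial}.
\end{itemize}
We set $n=(n_1,\dots,n_K)=Nm$ for an integer $N>KL$. The $n_j$ are pairwise distinct.

\smallskip\noindent
{\bf 2) The density.} Define $\theta$ and $z_j$ by $\theta(s_0)=0$ and
$$
\theta'=\eta\,\big(1+(K-1)\|g\|^2\big)+\frac{K\eta^2}{\lambda},\qquad z_j(t)=e^{-i\nu_{n_j}t-i\theta(t)}.
$$
We set
$$
\rho=\prod_{j=1}^K\Big(1+\big(\overline g\,z_j+g\,\overline{z_j}\big)\,w_{n_j}\Big).
$$
Each factor is real and non-negative, because $2\sqrt2\,\|g\|_{L^\infty}\le1$. We regard all functions of $x$ as trigonometric polynomials of period $2$. Then $g$, $\phi$ and the $w_{n_j}$ are odd, and $\rho$ is even. The function $\rho-1$ is a combination of exponentials $e^{i\pi(\alpha\cdot n+l)x}$ with $\alpha\in\Lambda\setminus\{0\}$ and $|l|\le KL$. None of them is constant, since $|\alpha\cdot n|\ge N>KL$. Hence $\int_0^1\rho\,dx=\frac12\int_{-1}^1\rho\,dx=1$. So $\rho$ is a density, and $\rho\le2^K$.

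\smallskip\noindent
{\bf 3) An approximate solution.} Since $\eta>0$ on $I$, we can define
$$
\Psi=\phi+c\sum_{j=1}^Kz_jw_{n_j},\qquad c(t)=\frac{\lambda\la g,\phi(t)\ra}{K\eta(t)}.
$$
We have $|c|+|c'|\le C/K$, while $\|\sum_jz_jw_{n_j}\|=\sqrt K$. We expand the product $\rho\Psi$, treating $z_j$, $e^{i\pi n_jx}$ and $e^{i\pi x}$ as independent variables of modulus one. With $z^\gamma=\prod_jz_j^{\gamma_j}$, this gives
\begin{equation}\label{expand}
\rho\Psi=\sum_{\alpha,\gamma\in\Lambda}\ \sum_{|l|\le(K+1)L}\beta_{\alpha,\gamma,l}(t)\,z^\gamma\,e^{i\pi(\alpha\cdot n+l)x},
\end{equation}
where the coefficients $\beta_{\alpha,\gamma,l}\in C^1(I)$ do not depend on $N$. We call a term \emph{resonant} if $(\alpha,\gamma)=(0,0)$, or if $(\alpha,\gamma,l)=(\pm e_j,e_j,0)$ for some $j$.

Let us compute the resonant terms, using $w_{n_k}^2=1-\cos(2\pi n_kx)$. The coefficient of $z^0$ in $\rho\Psi$ is
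$$
\phi+c\,g\sum_{j=1}^Kw_{n_j}^2,
$$
and its part with $\alpha=0$ is $\phi+Kc\,g$. The coefficient of $z_j$ is
$$
\Big(\overline g\,\phi+c+c\,|g|^2\sum_{k\ne j}w_{n_k}^2\Big)w_{n_j}.
$$
The three summands come respectively from the terms $\phi$, $cz_jw_{n_j}$ and $cz_kw_{n_k}$ of $\Psi$. To extract the part with $\alpha=\pm e_j$ and $l=0$, we replace $w_{n_k}^2$ by $1$, and the even functions $\overline g\phi$ and $|g|^2$ by their means $\la g,\phi\ra$ and $\|g\|^2$. The sum $\mathcal R$ of the resonant terms is therefore
$$
\mathcal R=\phi+Kc\,g+\Big(\la g,\phi\ra+c\,\big(1+(K-1)\|g\|^2\big)\Big)\sum_{j=1}^Kz_jw_{n_j}.
$$
By the definitions of $c$ and $\theta$,
$$
\eta\mathcal R=\eta\phi+\lambda\la g,\phi\ra g+\theta'c\sum_{j=1}^Kz_jw_{n_j}.
$$
On the other hand, \eqref{target} gives
$$
(i\dd_t-A)\Psi=\eta\phi+\lambda\la g,\phi\ra g+(ic'+\theta'c)\sum_{j=1}^Kz_jw_{n_j}.
$$
We conclude that
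\begin{equation}\label{residual}
(i\dd_t-A-\eta\rho)\Psi=ic'\sum_{j=1}^Kz_jw_{n_j}-\eta(\rho\Psi-\mathcal R).
\end{equation}

\smallskip\noindent
{\bf 4) The non-resonant terms.} The function $\rho\Psi-\mathcal R$ is odd in $x$. Taking the odd part of each non-resonant term of \eqref{expand}, we get
$$
\eta(\rho\Psi-\mathcal R)=\sum_{r}d_r(t)\,e^{-i\Omega_rt}\sin(\pi p_rx).
$$
Here $r=(\alpha,\gamma,l)$ runs over the non-resonant triples and
$$
p_r=\alpha\cdot n+l,\qquad\Omega_r=\pi^2\sum_{j=1}^K\gamma_jn_j^2,\qquad d_r=i\eta\,\beta_r\,e^{-i(\gamma_1+\dots+\gamma_K)\theta}.
$$
Neither the set of triples nor the functions $d_r\in C^1(I)$ depend on $N$. Consider
$$
\mu_r=\Omega_r-\pi^2p_r^2=\pi^2\big(N^2P_{\alpha,\gamma}(m)-2N\,l\,(\alpha\cdot m)-l^2\big).
$$
If \eqref{trivial} fails, then $P_{\alpha,\gamma}(m)\ne0$. If \eqref{trivial} holds and $r$ is non-resonant, then $\alpha=\pm e_j$ and $l\ne0$, so $l\,(\alpha\cdot m)\ne0$. In both cases $|\mu_r|\ge N$ for $N$ large. We define the corrector
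$$
\chi=\sum_r\frac{d_r(t)}{\mu_r}\,e^{-i\Omega_rt}\sin(\pi p_rx).
$$
It satisfies $\|\chi(t)\|\le C_K/N$ and
$$
(i\dd_t-A)\chi=\eta(\rho\Psi-\mathcal R)+\sum_r\frac{i\,d_r'(t)}{\mu_r}\,e^{-i\Omega_rt}\sin(\pi p_rx).
$$

\smallskip\noindent
{\bf 5) Conclusion.} We add the last identity to \eqref{residual} and use $0\le\rho\le2^K$. The function $\Psi+\chi\in C^1(I,D(A))$ satisfies, uniformly on $I$,
$$
\|(i\dd_t-A-\eta\rho)(\Psi+\chi)\|+\|\Psi+\chi-\phi\|\le\frac{C}{\sqrt K}+\frac{C_K}{N}.
$$
Duhamel's formula and the unitarity of $U_\rho$ give \eqref{goal}.
\end{proof}

\subsection{The control strategy}\label{sec_strat}

\begin{proof}[Proof of Theorem \ref{th_track}]
We prove that every unitary path is attainable, first on intervals $I=[s_0,s_1]\subset(0,T)$ and then on $[0,T]$.

\smallskip\noindent
{\bf 1) Hamiltonians of finite rank.} Let $B(t)$, $t\in I$, be a continuous family of Hermitian operators on $X_L$, extended by zero on $X_L^\perp$. We claim that the path $V_B$ generated by $A+\eta(t)+B(t)$ is attainable.

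Duhamel's formula gives $\|V_B(t)-V_{\tilde B}(t)\|\le\int_I\|B-\tilde B\|$ in operator norm. Approximating $B$ by step functions and using (P1) and (P2), we may assume that $B$ is constant. Write $B=\sum_{r=1}^L\lambda_r\la g_r,\cdot\ra g_r$ with $\lambda_r\in\R$ and $g_r\in X_L$. For $p\in\N^*$, let $B_p(t)$ take cyclically the values $L\lambda_r\la g_r,\cdot\ra g_r$, $r=1,\dots,L$, on consecutive intervals of length $|I|/(pL)$. The path $V_{B_p}$ is attainable by Proposition \ref{pr_riesz} and (P2). It coincides with $V_B$ on $X_L^\perp$. On $X_L$, the scalar term $\eta$ factors out, and the Lie product formula for matrices shows that $V_{B_p}\to V_B$ uniformly on $I$ as $p\to\infty$. The claim follows from (P1).

\smallskip\noindent
{\bf 2) General paths on $I\subset(0,T)$.} Let $U$ be a unitary path on $I$, let $f_1,\dots,f_M$ be orthonormal and let $\varepsilon>0$. The isometries
$$
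\Phi_0(t):\xi\in\C^M\longmapsto\sum_{k=1}^M\xi_k\,U(t)f_k\in L^2
$$
depend continuously on $t$ in norm. By compactness, $P^L\Phi_0\to\Phi_0$ uniformly on $I$ as $L\to\infty$. After smoothing in time, we obtain a $C^1$ family $\Theta(t):\C^M\to X_L$ which is uniformly as close to $\Phi_0$ as we wish. Then $\Phi=\Theta(\Theta^*\Theta)^{-1/2}$ is a $C^1$ family of isometries into $X_L$, and we can ensure $\|\Phi(t)-\Phi_0(t)\|\le\varepsilon$ on $I$.

Since $\Phi^*\Phi={\rm Id}$, we have $(\Phi')^*\Phi=-\Phi^*\Phi'$. It follows that
$$
H=i\big(\Phi'\Phi^*-\Phi(\Phi')^*-\Phi\Phi^*\Phi'\Phi^*\big)
$$
is Hermitian on $X_L$ and satisfies $H\Phi=i\Phi'$. With $B=H-A-\eta$ on $X_L$, we get $V_B(t)\Phi(s_0)=\Phi(t)$. Hence $\|V_B(t)f_k-U(t)f_k\|\le2\varepsilon$ for all $t\in I$ and $k\le M$. By Step 1 and (P1), $U$ is attainable.

\smallskip\noindent
{\bf 3) The endpoints.} Let $U$ be a unitary path on $[0,T]$ and let $0<\tau<T/2$. Set
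$$
V(t)=\left\{\begin{array}{ll}
\Gamma_{1/2}(t,0),&t\in[0,\tau],\\
U(t)U(\tau)^{-1}V(\tau),&t\in[\tau,T-\tau],\\
\Gamma_{1/2}(t,T-\tau)V(T-\tau),&t\in[T-\tau,T].
\end{array}\right.
$$
This path is attainable by Lemma \ref{le_const}, Step 2 and (P2). For $f\in L^2$, the distance $\|V(t)f-U(t)f\|$ is constant on the middle interval. By Lemma \ref{le_rest} and density, $\Gamma_{1/2}(t,s)\to{\rm Id}$ strongly as $|t-s|\to0$. Since $U$ is strongly continuous, the distance tends to zero uniformly on $[0,T]$ as $\tau\to0$. We conclude by (P1).
\end{proof}

\section{Exact permutation of all the eigenmodes}\label{sec_exact}

Since the time in Theorem \ref{th_track} is arbitrary, infinitely many corrections fit in $[0,T]$. The tracking property controls the state during each of them.

\begin{theorem}\label{th_exact}
Let $T$ and $\eta$ satisfy \eqref{H}. For every unitary operator $W$ on $L^2$, there exists $a\in C^\infty([0,T),(0,1))$ such that
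$$
\lim_{t\to T}\|\Gamma_a(t,0)\psi^0-W\psi^0\|=0,\qquad\forall\psi^0\in L^2.
$$
In particular, for every bijection $\sigma:\N^*\to\N^*$, one such trajectory steers $\sin(k\pi x)$ exactly to $\sin(\sigma(k)\pi x)$ for all $k\in\N^*$.
\end{theorem}

In other words, every solution of \eqref{eq} on $[0,T)$ extends to a function in $C^0([0,T],L^2)$ with $\psi(T)=W\psi^0$. If $\eta(T)=0$, the mass of the potential tends to zero as $t\to T$, so no position has to be assigned to it at the final time.

\begin{proof}
{\bf 1) Construction.} Let $T_n=(1-2^{-n})T$ for $n\ge1$, and set $a=1/2$ on $[0,T_1]$. Suppose that $a$ is defined and smooth on $[0,T_n]$ and equals $1/2$ near $T_n$. Put $W_n=\Gamma_a(T_n,0)$. By the spectral theorem, $WW_n^{-1}=e^{iS_n}$ for a self-adjoint $S_n$ with $\|S_n\|\le\pi$. The path
$$
V_n(t)=\exp\Big(i\,\frac{t-T_n}{T_{n+1}-T_n}\,S_n\Big),\qquad t\in[T_n,T_{n+1}],
$$
is attainable by Step 2 of Section \ref{sec_strat}. We can thus extend $a$ smoothly to $[0,T_{n+1}]$, with $a=1/2$ near $T_{n+1}$, in such a way that
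\begin{equation}\label{stage}
\|\Gamma_a(t,0)w_k-V_n(t)W_nw_k\|\le2^{-n},\qquad t\in[T_n,T_{n+1}],\quad k\le n.
\end{equation}
By induction, this defines $a\in C^\infty([0,T),(0,1))$. At $t=T_{n+1}$, \eqref{stage} reads
\begin{equation}\label{nodes}
\|W_{n+1}w_k-Ww_k\|\le2^{-n},\qquad k\le n.
\end{equation}

\smallskip\noindent
{\bf 2) Convergence.} For $s\in[0,1]$ and $|\xi|\le\pi$, we have $|e^{is\xi}-e^{i\xi}|\le|1-e^{i\xi}|$. The spectral theorem then gives
$$
\|V_n(t)W_nw_k-Ww_k\|=\|(V_n(t)-e^{iS_n})W_nw_k\|\le\|W_nw_k-Ww_k\|.
$$
Combining this with \eqref{stage} and \eqref{nodes}, we get
$$
\|\Gamma_a(t,0)w_k-Ww_k\|\le3\cdot2^{-n},\qquad t\in[T_n,T_{n+1}],\quad n>k.
$$
This proves the convergence for each $w_k$. It extends to $L^2$ by linearity, density and unitarity.
\end{proof}

\section{Comments}\label{comments}

\noindent{\bf Speed.} In short time, no permutation which moves the first mode can be performed by a slow point, however large the intensity is. The proof uses a test function vanishing at $a(t)$, as in \cite[Lemma 3.1]{CD} and \cite{DJT}.

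\begin{proposition}
There is an absolute constant $c_0>0$ with the following property. If $a$ and $\eta$ are as in Theorem \ref{th_well} and $|\la w_1,\Gamma_a(T,0)w_1\ra|\le1/2$, then $T+\int_0^T|a'(t)|\,dt\ge c_0$.
\end{proposition}

\begin{proof}
Fix $\zeta\in C_c^\infty((-1,1),[0,1])$ with $\zeta(0)=1$ and set
$$
f(t,x)=w_1(x)\big(1-\zeta(256(x-a(t)))\big).
$$
Then $f(t)\in D(A)$, $f(t,a(t))=0$ and $\|f(t)-w_1\|\le1/8$. For $\psi(t)=\Gamma_a(t,0)w_1$, the equation gives
$$
\Big|\frac{d}{dt}\la f,\psi\ra\Big|\le\|Af\|+\|\dd_tf\|\le C(1+|a'(t)|),
$$
with $C$ absolute. Moreover, $|\la f,\psi\ra|$ is at least $7/8$ at time $0$ and at most $5/8$ at time $T$. We can take $c_0=1/(4C)$.
\end{proof}

Our trajectories come from several successive limits, and we give no upper bound on their speed. Unlike the processes of \cite{CD}, they are not intended for numerical simulation.

\medskip

\noindent{\bf Range of the motion.} If $a$ avoids an open interval $\omega\subset(0,1)$, the same computation gives $|\la f,\Gamma_a(T,0)\psi^0-\psi^0\ra|\le T\|f''\|\,\|\psi^0\|$ for $f\in C_c^\infty(\omega)$. Our theorems therefore fail for small $T$ if the point is kept out of a fixed open interval.

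\medskip

\noindent{\bf Concentration of the potential.} For a bounded real potential $V(t,x)$, Duhamel's formula shows that the solution issued from $w_k$ stays within the distance $\sqrt2\int_0^T\|V(t)\|\,dt$ of $e^{-i\nu_kt}w_k$. A wall with a fixed bounded profile and a bounded intensity thus needs a positive minimal time to permute modes, however it is moved. By Theorem \ref{th_track}, no such estimate holds with the mass of the potential in place of its $L^2$ norm.

\medskip

\noindent{\bf Regularity at the final time.} If $a\in C^3([0,T],(0,1))$, then $\Gamma_a(T,0)$ maps $H^1_0$ into itself, and it does so boundedly by the closed graph theorem. It cannot realize a bijection $\sigma$ with $\sup_k\sigma(k)/k=\infty$. Hence $[0,T)$ cannot be replaced by $[0,T]$ in Theorem \ref{th_exact}. We leave open whether, for $T$ and $\eta$ as in \eqref{H}, finitely many modes can be permuted exactly by a trajectory which is smooth on $[0,T]$.

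\end{document}
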